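# Greedy Selection of Inducing Points Converges with the Optimal Exponent for Squared Exponential Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we sharpen the convergence guarantee of the greedy rule with which Kom Samo and Roberts select inducing points. They bound the fraction of variance left unexplained by $k$ points by $(1-1/n)^k$, where $n$ is the data size. For Squared Exponential kernels on a bounded domain of $\mathbb R^d$, later spectral analyses yield $\exp(-k^{1/(d+1)+o(1)})$. We prove that the unmodified rule, including its average over hyper-parameters, achieves $O(\exp(-ck^{1/d}))$ uniformly in the data. No choice of points improves the exponent $1/d$. Finally, for isotropic kernels on domains spanning many length scales, we show that the number of points used is within a constant factor of the worst-case minimum.

## 1 INTRODUCTION

Sparse Gaussian Process (GP) models summarise $n$ function values by $k$ inducing points, at a cost of $O(nk^2)$. In their model for Poisson processes, Kom Samo & Roberts (2015) add inducing points one at a time, each maximising the reduction in total variance averaged over sampled hyper-parameters. Their main proposition states that this converges linearly with rate $1-1/n$. It certifies a relative error $e^{-L}$ only after about $nL$ steps, and so does not justify taking $k\ll n$. For the kernel they use, we show that the same algorithm needs $O((L+\Delta\sqrt L)^d)$ steps, where $\Delta$ is the width of the domain in length scales. The bound holds for every data set. We also prove a lower bound for all selection rules, which matches up to a constant when $L\le\Delta^2$ and up to a power of $\log L$ otherwise.

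## 2 RELATED WORK

For a single kernel, the rule is known as greedy column subset selection, nuclear maximisation, or sequential integrated variance design. Chen et al. (2025) computed the expected gain of a randomly drawn pivot, which bounds the greedy gain from below. Fornace & Lindsey (2024), the work closest to ours, compared the greedy rule with determinantal sampling. These analyses give $O(rL)$ steps when the covariance matrix has a rank-$r$ approximation of relative error of order $e^{-L}$. To our knowledge this is the best previous guarantee for the rule in our setting. The extra factor $L$ is what turns the exponent $1/d$ into $1/(d+1)$.

That factor has been removed for other rules: maximum variance pivoting (Santin & Haasdonk, 2017; Gilles, 2026), determinantal sampling (Burt et al., 2020), and random pivoting (Epperly, 2026; Divan & Gilles, 2026). Zhu & Li (2026) study the integrated variance criterion with a constraint that keeps the points separated. Karvonen & Santin (2026) obtain optimal algebraic rates for the unconstrained rule that targets a single integral under a Sobolev kernel. Yarotsky (2013) proved exponential convergence of Gaussian interpolation on arbitrary nodes in an interval. This does not extend to $d\ge2$, where all nodes may lie on a hyperplane.

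## 3 MODEL AND RESULTS

### 3.1 Setup

Let $\mathcal D=(s_1,\dots,s_n)$ be data in a domain $\mathcal S\subset\mathbb R^d$. The $N$ sampled hyper-parameters define ***Squared Exponential*** (SE) kernels
$$\gamma_i(x,y)=h_i^2\exp\big(-\tfrac12|A_i(x-y)|^2\big),\qquad h_i>0,\quad A_i\text{ invertible}.$$
The shortest length scale is $\ell=\min_i\|A_i\|^{-1}$. The kernels are ***isotropic*** if $A_i=I/l_i$.

For a kernel $\gamma$ and a finite set $Z$, let
$$C_\gamma(Z)=\Sigma_{\mathcal D\mathcal D}-\Sigma_{\mathcal DZ}\Sigma_{ZZ}^{-1}\Sigma_{Z\mathcal D}$$
be the covariance matrix at the data given the values on $Z$. Put $C(Z)=\frac1N\sum_iC_{\gamma_i}(Z)$ and $w_\infty=\operatorname{Tr}C(\varnothing)$. The utility of Kom Samo & Roberts is $\tilde{\mathcal U}(Z)=w_\infty-\operatorname{Tr}C(Z)$.

Their algorithm starts from $Z_0=\varnothing$ and adds the point of $\mathcal S$ that maximises the utility. We only assume that each new point is at least as good as every data point:
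$$\tilde{\mathcal U}(Z_{k+1})\ge\max_{s\in\mathcal D}\tilde{\mathcal U}(Z_k\cup\{s\}).\tag{1}$$
Write $u_k=\tilde{\mathcal U}(Z_k)$, $C_k=C(Z_k)$ and $v_k=w_\infty-u_k=\operatorname{Tr}C_k$. The algorithm stops at the first $k$ with $u_k-u_{k-1}\le\alpha u_k$ and returns $u_f(\alpha)=u_k$. To study its rate we let it run on, and define
$$K(L)=\min\{k:\ v_k\le e^{-L}w_\infty\}.$$

### 3.2 Tractability discussion

The sharp analyses of other rules use the fact that selected points tend to have large conditional variance, so that $\det\Sigma_{ZZ}$ is large. Rule (1) gives no such control. It may select a point arbitrarily close to an earlier one, because the pair reveals a derivative. Moreover, each sampled kernel has its own conditional covariance, and $C(Z)$ is in general not the conditional covariance of the averaged kernel. We therefore need a measure of progress that involves neither determinants nor distances between inducing points.

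### 3.3 Our results

#### 3.3.1 Intuition

The feature vectors of the SE kernel are the eigenvectors of the lowering operators of a harmonic oscillator. We use this to show that, after conditioning on *any* $k$ points, a residual of effective rank $p$ is largely carried by Hermite functions of degree $O(k/p)$ centred near the data.

There are then two kinds of step. When $p$ is small, the variance falls quickly. When $p$ is large, the residual lies near a fixed space of low-degree functions, and reducing it uses up a number of dimensions of that space proportional to $p$. This can only happen a limited number of times.

#### 3.3.2 Rate of convergence

Let $\mathcal M(r)$ be the least number of balls of radius $r$ that cover $\mathcal D$, and set
$$G(t)=(c_0t)^d\,\mathcal M\big(\ell\sqrt{dt}\big).$$
Here $c_0$ is an absolute constant. Our proofs give $c_0=2^{37}$, which we have not tried to optimise. For isotropic kernels, put
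$$\beta=\sum_ih_i^2l_i^d\Big/\sum_{i:\,l_i=\ell}h_i^2l_i^d .$$

**Theorem 1.** *For every data set, every sequence satisfying (1) and every $L\ge1$, the following hold.*

*(a) $K(L)\le\min\{N\,G(NL),\ L\,G(L)\}$.*

*(b) For isotropic kernels, $K(L)\le J\,G(JL)$, where $J=1+\lfloor\log_2\beta\rfloor$.*

*(c) For isotropic kernels, $K(L)\le G(L)+\kappa\,\mathcal M(\ell)$. Here $\kappa=0$ if all length scales are equal. Otherwise $\kappa$ depends only on $d$, $\beta$ and the ratio of the two shortest distinct length scales.*

Parts (a) and (b) follow the intuition above. For (c), we show that the shortest length scale carries half of the remaining variance at all but boundedly many steps. The leading term is then independent of $N$ and of the other hyper-parameters. *(The proof is in Appendices A to E.)*

Suppose the data lie in a cube of side $\Delta\ell$, with $\Delta\ge1$. Subdividing the cube gives $\mathcal M(r)\le(1+\Delta\ell\sqrt d/r)^d$, and hence
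$$G(t)\le c_0^d\big(t+\Delta\sqrt t\big)^d.\tag{2}$$
Part (a) therefore gives $v_k/w_\infty=O(\exp(-ck^{1/d}))$ for any fixed sample of SE kernels. In the isotropic case we can be more precise.

**Corollary.** *For isotropic kernels and data in such a cube, let $k_0=\kappa(1+\Delta\sqrt d)^d$ and $c=(2c_0)^{-2}$. For all $k\ge k_0$,*
$$w_\infty-u_k\le w_\infty\exp\Big(1-c\min\Big\{(k-k_0)^{1/d},\ \frac{(k-k_0)^{2/d}}{\Delta^2}\Big\}\Big).$$

To see this, let $y=(k-k_0)^{1/d}/(2c_0)$ and $L=\min\{y,y^2/\Delta^2\}$. If $L\ge1$, then (c) and (2) give $K(L)\le k$. If $L<1$, then $v_k\le w_\infty\le e^{1-L}w_\infty$.

#### 3.3.3 Optimality

**Theorem 2.** *Let the kernels be isotropic, $\Delta\ge1$ and $L\ge L_1$, where $L_1$ depends only on $d$ and the amplitudes $h_i$. A cube of side $\Delta\ell$ contains arbitrarily large regular grids $\mathcal D$ on which every $Z\subset\mathbb R^d$ with $\operatorname{Tr}C(Z)\le e^{-L}w_\infty$ satisfies*
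$$\#Z\ge c_d\Big(\Delta\sqrt L+\frac{L}{\log(e+L/\Delta^2)}\Big)^d,$$
*where $c_d>0$ depends only on $d$.*

The proof uses standard estimates of the smallest eigenvalue of a Gaussian covariance matrix on a grid. *(See Appendix F.)*

Combine this with Theorem 1(c) and (2). Once $L$ exceeds a threshold that is independent of $\mathcal D$ and $\Delta$, the greedy count is within a factor
$$O_d\big(\log^d(e+L/\Delta^2)\big)\tag{3}$$
of the number of points that any rule needs in the worst case. This factor is a constant when $L\le\Delta^2$.

#### 3.3.4 The stopping rule

Kom Samo & Roberts also show that their algorithm terminates and that $u_f(\alpha)\to w_\infty$ as $\alpha\to0$. Both statements can be made quantitative, uniformly in $n$ and $N$.

**Proposition.** *Let $0<\alpha\le\frac12$ and $L=\log(2/\alpha)$. The algorithm stops within $K(L)+1$ steps, and $w_\infty-u_f(\alpha)\le\alpha\,G(L)\,w_\infty$.*

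*(See Appendix A.)*

## 4 DISCUSSION

**Scalability**

The data enter our bounds only through covering numbers. On a fixed domain with fixed hyper-parameters, $O(\log^dn)$ greedy points make the total unexplained variance smaller than any fixed power of $1/n$. The cost $O(nk^2)$ is then $O(n\log^{2d}n)$. Given the size of $c_0$, these are scaling laws rather than numerical prescriptions.

**Comparison with competing guarantees**

| Analysis of rule (1) | Error on a fixed domain | Points used over the worst-case minimum |
|---|---|---|
| Kom Samo & Roberts | $(1-1/n)^k$ | unbounded in $n$ |
| Spectral bounds, one kernel | $\exp(-k^{1/(d+1)+o(1)})$ | $O_d(L)$ |
| This paper | $O(\exp(-ck^{1/d}))$ | the factor (3), for isotropic kernels |

**Extensions**

Two questions remain open. When $L\gg\Delta^2$ and $d\ge2$, we do not know whether the factor (3) can be removed. On a fixed domain, removing it would amount to the rate $\exp(-ck^{1/d}\log k)$. For anisotropic kernels, we do not know whether the exponent $1/d$ holds with a constant independent of $N$.

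## 5 SUMMARY

For Squared Exponential kernels, greedy variance reduction converges as $\exp(-ck^{1/d})$ whatever the size and layout of the data, with no separation condition on the selected points. The exponent is optimal. For isotropic kernels, the number of points is worst-case optimal up to a constant for all sufficiently large $L\le\Delta^2$.

## Appendix

We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The ***effective rank*** of a non-zero matrix $S\succeq0$ is
$$p(S)=(\operatorname{Tr}S)^2/\|S\|_F^2\in[1,\operatorname{rank}S].$$
Put $p_k=p(C_k)$ whenever $v_k>0$. We use two elementary facts: $0\preceq S\preceq S'$ implies $\|S\|_F\le\|S'\|_F$, and $\sum_j\|S_j\|_F^2\le\|\sum_jS_j\|_F^2$ when all $S_j\succeq0$.

In real $L^2(\mathbb R^d)$, let $\varphi_x(u)=(2/\pi)^{d/4}e^{-|u-x|^2}$. Then $\langle\varphi_x,\varphi_y\rangle=e^{-|x-y|^2/2}$, so $x\mapsto h_i\varphi_{A_ix}$ is a feature map for $\gamma_i$.

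### A. One greedy step, the bound $L\,G(L)$, and the stopping rule

This section adapts the known single-kernel argument (Chen et al., 2025) to the averaged utility.

**Lemma 1.** *If $v_k>0$, then $v_{k+1}\le(1-1/p_k)\,v_k$.*

**Proof.** Let $S_i=C_{\gamma_i}(Z_k)/N$. Adding the data point $s_j$ increases the utility by $g_j=\sum_i\|S_ie_j\|^2/(S_i)_{jj}$, with the convention $0/0=0$. By the triangle and Cauchy–Schwarz inequalities,
$$\|C_ke_j\|^2\le\Big(\sum_i\|S_ie_j\|\Big)^2\le g_j\,(C_k)_{jj}.$$
Summing over $j$ and using (1) gives $\|C_k\|_F^2\le(v_k-v_{k+1})v_k$. ∎

Since $p_k\le n$, this recovers the rate $1-1/n$. In particular $v_k\to0$.

Cover the data by $\mathcal M(\ell\sqrt{dL})$ balls of radius $\ell\sqrt{dL}$, and let $M=\lceil15dL\rceil$. If $s$ lies in the ball with centre $z$, the $M$-th derivative of $t\mapsto\varphi_{A_i(z+t(s-z))}$ has squared norm
$$|A_i(s-z)|^{2M}(2M-1)!!\le(2dL)^MM!.$$
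The Taylor expansion of degree $M-1$ about $z$ therefore has squared error at most $(2dL)^M/M!\le e^{-M}$ at $s$.

The stacked features $N^{-1/2}(h_i\varphi_{A_is})_{i\le N}$, for $s\in\mathcal D$, have Gram matrix $C_0$. Their Taylor approximations span a space of dimension at most
$$R=\mathcal M(\ell\sqrt{dL})\binom{M+d-1}{d}\le\mathcal M(\ell\sqrt{dL})\,(16eL)^d .$$
So the eigenvalues of $C_0$ beyond the $R$-th sum to at most $e^{-M}w_\infty\le e^{-L}w_\infty/2$. The same holds for $C_k\preceq C_0$, whence
$$v_k\le\sqrt R\,\|C_k\|_F+e^{-L}w_\infty/2.\tag{4}$$
For $k<K(L)$ this gives $p_k\le4R$. Lemma 1 then yields $K(L)\le\lceil4RL\rceil\le L\,G(L)$.

**Proof of the Proposition.** At $k=K(L)+1$ we have $u_k-u_{k-1}\le v_{k-1}\le\alpha w_\infty/2\le\alpha u_k$, so the algorithm stops no later than this. If it stops at step $k$, Lemma 1 gives $\|C_{k-1}\|_F^2\le\alpha w_\infty v_{k-1}$. By (4),
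$$v_{k-1}\le\tfrac12v_{k-1}+\tfrac12R\alpha w_\infty+\tfrac14\alpha w_\infty .$$
Hence $v_k\le(R+\frac12)\alpha w_\infty\le\alpha G(L)w_\infty$. ∎

### B. The energy of the residuals of any set of inducing points

We recall standard facts on the harmonic oscillator (Folland, 1989, Chapter 1). On Schwartz functions, let $a_\nu=u_\nu+\frac12\partial_\nu$ and $a_\nu^*=u_\nu-\frac12\partial_\nu$, for $\nu=1,\dots,d$. Then
$$a_\nu\varphi_x=x_\nu\varphi_x,\qquad\|a_\nu^*f\|^2=\|a_\nu f\|^2+\|f\|^2.\tag{5}$$
For $z\in\mathbb R^d$, the Hermite functions centred at $z$ form an orthonormal eigenbasis of $\sum_\nu(a_\nu-z_\nu)^*(a_\nu-z_\nu)$. The eigenvalue of each is its total degree. Let $E_{z,M}$ be the span of those of degree less than $M$. Its dimension is $\binom{M+d-1}{d}\le M^d$.

Fix a finite set $Y\subset\mathbb R^d$. Let $V=\operatorname{span}\{\varphi_y:y\in Y\}$, and let $P$ be the projection onto $V^\perp$. The ***residual*** at $x$ and its ***energy*** are
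$$r_x=P\varphi_x,\qquad\mathcal E_x=\sum_\nu\|(a_\nu-x_\nu)r_x\|^2 .$$
Expanding in the Hermite basis gives $M\operatorname{dist}(r_x,E_{z,M})^2\le\sum_\nu\|(a_\nu-z_\nu)r_x\|^2$. By the triangle inequality,
$$\operatorname{dist}(r_x,E_{z,M})\le M^{-1/2}\big(\mathcal E_x^{1/2}+|x-z|\,\|r_x\|\big).\tag{6}$$

The next lemma is the core of the paper. Its first part computes the trace of a commutator on an invariant subspace, in the spirit of Berger & Shaw (1973).

**Lemma 2.** *(i) If $S$ is the Gram matrix of finitely many residuals $r_x$, then $\sum_x\mathcal E_x\le d\cdot\#Y\cdot\|S\|$.*

*(ii) If $r(l)$ and $\mathcal E(l)$ are the residual and energy at $x/l$ for the set $Y/l$, then $\mathcal E(l)=-\frac l2\frac{d}{dl}\|r(l)\|^2$.*

**Proof.** (i) Let $f_1,\dots,f_m$ be an orthonormal basis of $V$, so $m\le\#Y$. By (5), $a_\nu V\subset V$. Therefore
$$\sum_i\|Pa_\nu^*f_i\|^2=\sum_i\|a_\nu^*f_i\|^2-\sum_{i,j}\langle f_i,a_\nu f_j\rangle^2=\sum_i\big(\|a_\nu^*f_i\|^2-\|a_\nu f_i\|^2\big)=m .$$
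Since $(a_\nu-x_\nu)\varphi_x=0$ and $r_x-\varphi_x\in V$, the vector $(a_\nu-x_\nu)r_x$ lies in $V$. As $r_x\perp V$, its coordinates are $\langle r_x,Pa_\nu^*f_i\rangle$. Hence
$$\sum_x\|(a_\nu-x_\nu)r_x\|^2=\sum_i\sum_x\langle r_x,Pa_\nu^*f_i\rangle^2\le\|S\|\sum_i\|Pa_\nu^*f_i\|^2=m\|S\| .$$
Summing over $\nu$ proves (i).

(ii) By rescaling, it suffices to treat $l=1$. If $x\in Y$, both sides vanish. Otherwise write $r_x=\sum_yw_y\varphi_y$, with $y$ ranging over $Y\cup\{x\}$ and $w_x=1$. By (5),
$$\mathcal E_x=\sum_{y,y'}w_yw_{y'}\langle y-x,y'-x\rangle\,e^{-|y-y'|^2/2}.$$
Substitute $2\langle y-x,y'-x\rangle=|y-x|^2+|y'-x|^2-|y-y'|^2$. The first two terms contribute nothing, because $|y-x|^2\langle\varphi_y,r_x\rangle=0$ for every $y\in Y\cup\{x\}$. Thus
$$\mathcal E_x=-\tfrac12\sum_{y,y'}w_yw_{y'}|y-y'|^2e^{-|y-y'|^2/2}.$$
Now differentiate $\|r(l)\|^2=\sum w_y(l)w_{y'}(l)e^{-|y-y'|^2/(2l^2)}$ at $l=1$. The weights are smooth in $l$, and their derivatives contribute $2\sum_{y\in Y}\dot w_y\langle\varphi_y,r_x\rangle=0$. What remains is $-2\mathcal E_x$. ∎

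### C. Residuals of large effective rank lie near a fixed subspace

Lemma 2(i) involves the operator norm, which the effective rank does not control well enough. We reduce that norm by conditioning on a few extra points, used only in the analysis. The proof is a version of the barrier method of Spielman & Srivastava (2012).

**Lemma 3.** *Let $X$ have finitely many columns in a Hilbert space, let $v=\|X\|_F^2$, and let $q\ge0$ be an integer. There are at most $q$ columns such that projecting $X$ onto the orthogonal complement of their span gives $X'$ with $\|X'\|^2\le2v/(q+2)$.*

**Proof.** We may assume that there are more than $q$ columns. On the set $T$ of unselected indices, $X'^*X'$ is a Schur complement of $S=X^*X$, and it vanishes elsewhere. Schur complements are monotone in $S$, and there are finitely many choices of $T$. By considering $S+\varepsilon I$ and letting $\varepsilon\to0$, we may assume that $W=S^{-1}$ exists. The Schur complement is then $(W_{TT})^{-1}$.

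Put $\delta=1/(2v)$. We show by induction that $t\le q$ indices can be removed so that $B=(W_{TT}-t\delta I)^{-1}$ is positive definite with $\operatorname{Tr}B\le v$. This holds for $t=0$.

Given such a $B$, we have $B^{-1}\succeq2\delta I$. Hence $B'=(B^{-1}-\delta I)^{-1}$ satisfies $B\preceq B'\preceq2B$, and
$$\operatorname{Tr}B'-\operatorname{Tr}B=\delta\operatorname{Tr}(BB')\le\delta\|B'\|_F^2\le\|B'\|_F^2/\operatorname{Tr}B' .$$
Deleting row and column $j$ of $B'^{-1}$ lowers the trace of its inverse by $\|B'e_j\|^2/B'_{jj}$. For some $j$ this is at least $\|B'\|_F^2/\operatorname{Tr}B'$, which completes the induction.

At $t=q$ we obtain $W_{TT}\succeq(q+2)\delta I$, as required. ∎

Now let $g_1,\dots,g_J$ be any SE kernels, with amplitudes $\hat h_j$ and matrices $\hat A_j$ satisfying $\|\hat A_j\|\le1/\ell$. We work in the direct sum of $J$ copies of $L^2(\mathbb R^d)$ and define three objects.

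- $Q_Z$ is the projection onto $\bigoplus_j\operatorname{span}\{\varphi_{\hat A_jz}:z\in Z\}$.
- $X_Z$ has the $Jn$ columns $(I-Q_Z)\hat h_j\varphi_{\hat A_js}$, for $j\le J$ and $s\in\mathcal D$, each placed in copy $j$. Thus $X_Z^*X_Z=\bigoplus_jC_{g_j}(Z)$.
- $\Pi$ is the projection onto $\bigoplus_j\sum_zE_{\hat A_jz,M}$, where $z$ runs over the centres of a minimal cover of $\mathcal D$ by balls of radius $\varrho\ell$.

The projection $\Pi$ depends on the parameters $\varrho$ and $M$ but not on $Z$, and
$$\operatorname{Tr}\Pi\le J\,\mathcal M(\varrho\ell)\binom{M+d-1}{d}.\tag{7}$$
In the next two lemmas, $X=X_Z\ne0$, $v=\|X\|_F^2$ and $p=p(X^*X)$. Note that $\|XX^*\|_F=v/\sqrt p$.

**Lemma 4.** *If $\#Z\le k$ and $M\ge\max\{64\varrho^2,\ 128d(256Jk/p+1)\}$, then $\|(I-\Pi)X\|_F\le\frac12\sqrt v$.*

**Proof.** Apply Lemma 3 with $q=\lfloor p/256\rfloor$. Then $X-X'=UX$ for a projection $U$ of rank at most $q$, so
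$$\|X-X'\|_F^2=\operatorname{Tr}(UXX^*)\le v\sqrt{q/p}\le v/16 .$$
In copy $j$, the columns of $X'$ are $\hat h_j$ times the residuals for a set $\hat A_j(Z\cup Y_j)$, where $\sum_j\#Y_j\le q$. By Lemma 2(i), their energies, weighted by $\hat h_j^2$ and summed over all copies, total at most
$$d(Jk+q)\|X'\|^2\le2dv\,(256Jk/p+1)\le Mv/64 .$$
Apply (6) to each column, using a centre whose ball contains the corresponding data point. Minkowski's inequality gives
$$\|(I-\Pi)X'\|_F\le\sqrt v/8+\varrho\sqrt{v/M}\le\sqrt v/4 .$$
Adding $\|X-X'\|_F\le\sqrt v/4$ concludes the proof. ∎

**Lemma 5.** *Suppose that $\|(I-\Pi)X\|_F\le\frac12\sqrt v$, and that $Z'\supset Z$ satisfies $\|X_{Z'}\|_F^2\le v/16$. Then*
$$\operatorname{Tr}(\Pi Q_{Z'})-\operatorname{Tr}(\Pi Q_Z)\ge p/256 .$$

**Proof.** The difference $U=Q_{Z'}-Q_Z$ is a projection, and $X=(I-\Pi)X+\Pi X_{Z'}+\Pi UX$. Hence $\|\Pi UX\|_F\ge\sqrt v/4$. Since $0\preceq U\Pi U\preceq I$,
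$$\frac v{16}\le\operatorname{Tr}(U\Pi U\,XX^*)\le\|U\Pi U\|_F\,\frac v{\sqrt p}\le\sqrt{\operatorname{Tr}(\Pi U)}\,\frac v{\sqrt p}.\qquad∎$$

### D. Proof of Theorem 1(a)

**Lemma 6.** *Let $(\Psi_k)$ be non-decreasing with values in $[0,R]$, let $\omega\ge1$ be an integer, and let $\delta>0$. Let $\mathcal K$ be a set of steps with $v_k>0$. Suppose that $\Psi_{k'}-\Psi_k\ge\delta p_k$ whenever $k\in\mathcal K$ and $v_{k'}\le e^{-\omega}v_k$. Then $\#\mathcal K\le2(\omega+1)R/\delta$.*

**Proof.** For $j\ge1$, the set $T_j=\{k:e^{-j}v_0<v_k\le e^{1-j}v_0\}$ is a finite interval of integers. When $\mathcal K\cap T_j$ is non-empty, let $k_j$ maximise $p_k$ over it. By Lemma 1, each step in $\mathcal K\cap T_j$ multiplies $v_k$ by at most $e^{-1/p_{k_j}}$. All but the last of these steps lead to an index that is still in $T_j$. Hence $\#(\mathcal K\cap T_j)\le p_{k_j}+1\le2p_{k_j}$.

Let $k_j'$ be the first index with $v_{k_j'}\le e^{-j-\omega}v_0$. By assumption, $\delta p_{k_j}\le\Psi_{k_j'}-\Psi_{k_j}$. The steps $k_j,\dots,k_j'-1$ lie in $T_j\cup\dots\cup T_{j+\omega}$. On summing over $j$, each increment of $\Psi$ is therefore counted at most $\omega+1$ times, so $\delta\sum_jp_{k_j}\le(\omega+1)R$. ∎

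**Lemma 7.** *Let $g_1,\dots,g_J$ be as in Appendix C, with $\sum_jC_{g_j}(Z)\preceq C(Z)$ for every $Z$. Call step $k$ exceptional if $\sum_j\operatorname{Tr}C_{g_j}(Z_k)<v_k/2$. If at most $k_*$ steps are exceptional, then*
$$K(L)\le J\,G(JL)+2k_* .$$

**Proof.** Write $K=K(L)$, and call a step $k<K$ fast if $p_k\le K/(4L)$. A fast step multiplies $v_k$ by at most $e^{-4L/K}$. Since $v_{K-1}>e^{-L}v_0$, there are at most $K/4+1$ fast steps. If there is any, then $K\ge4$ because $p_k\ge1$. So at most $K/2$ steps are fast.

Let $\mathcal K$ consist of the steps $k<K$ that are neither fast nor exceptional. Then $K\le2\#\mathcal K+2k_*$.

For $k\in\mathcal K$, the matrix $\bigoplus_jC_{g_j}(Z_k)$ has trace $v\ge v_k/2$ and Frobenius norm at most $\|C_k\|_F$. Its effective rank therefore satisfies
$$p\ge p_k/4>k/(16L).$$
So Lemma 4 applies at every $k\in\mathcal K$ with the same parameters $\varrho=\sqrt{dJL}$ and $M=\lceil2^{20}dJL\rceil$.

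Put $\Psi_k=\operatorname{Tr}(\Pi Q_{Z_k})$. This sequence is non-decreasing. By (7) and $\binom md\le(em/d)^d$, it is bounded by
$$R=J\,\mathcal M(\ell\sqrt{dJL})\,(2^{22}JL)^d .$$
If $k\in\mathcal K$ and $v_{k'}\le e^{-4}v_k$, then $\|X_{Z_{k'}}\|_F^2\le v_{k'}\le2e^{-4}v\le v/16$. Lemma 5 gives $\Psi_{k'}-\Psi_k\ge p_k/1024$. Lemma 6 now yields $\#\mathcal K\le10240R$, and so $K\le2^{15}R+2k_*\le J\,G(JL)+2k_*$. ∎

Take $g_i=\gamma_i/N$ and $J=N$. No step is exceptional, so $K(L)\le N\,G(NL)$. Together with Appendix A, this proves (a).

### E. Proof of Theorem 1(b) and 1(c)

Define
$$\Gamma_l(x,y)=l^{-d}e^{-|x-y|^2/(2l^2)}=(2\pi)^{-d/2}\int e^{i\langle\xi,x-y\rangle}e^{-l^2|\xi|^2/2}\,d\xi ,$$
and let $B_l(Z)=C_{\Gamma_l}(Z)$. The integral shows that Gram matrices of $\Gamma_l$ are non-increasing in $l$ in the positive semidefinite order. The same is then true of their Schur complements $B_l(Z)$.

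Merge equal length scales and relabel them $\ell=l_1<l_2<\cdots$. Then
$$C(Z)=\sum_i\mu_iB_{l_i}(Z),\qquad\mu_i>0,\qquad\sum_i\mu_i=\beta\mu_1 .$$

**Proof of (b).** For $t\in(0,\beta]$, let $l(t)=l_i$ when $\sum_{j<i}\mu_j<t\mu_1\le\sum_{j\le i}\mu_j$. Then $C(Z)=\mu_1\int_0^\beta B_{l(t)}(Z)\,dt$. The integrand is non-increasing, and constant on $(0,1]$. Take the $J$ kernels
$$g_0=\mu_1\Gamma_{l(1)},\qquad g_j=2^{j-1}\mu_1\Gamma_{l(2^j)}\quad(1\le j<J).$$
Bound the integrand from below on $(0,1]$ and on each $(2^{j-1},2^j]$. Bound it from above on $(0,2]$ and on each $(2^j,2^{j+1}]$, intersected with $(0,\beta]$. This gives
$$\sum_jC_{g_j}(Z)\preceq C(Z)\preceq2\sum_jC_{g_j}(Z).$$
Lemma 7 therefore applies with $k_*=0$. ∎

**Proof of (c).** We apply Lemma 7 to the single kernel $\mu_1\Gamma_\ell$. If there is only one length scale, no step is exceptional. Otherwise, put $\eta=\log(l_2/l_1)$ and $b_k(l)=\mu_1\operatorname{Tr}B_l(Z_k)$. It remains to count the exceptional steps.

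At an exceptional step $k$ we have $b_k(l_1)<v_k/2$. The other length scales then carry more than $v_k/2$, so $\beta b_k(l_2)\ge v_k/2$. Hence
$$v_k/(2\beta)\le b_k(l)\le v_k/2\qquad(l_1\le l\le l_2).\tag{8}$$

Let $\sigma$ be the probability measure $dl/(\eta l)$ on $[l_1,l_2]$, and let $\chi_k(l)=-l\,b_k'(l)/b_k(l)\ge0$. By (8), $\int\chi_k\,d\sigma\le\eta^{-1}\log\beta$. By Markov's inequality, the set
$$\mathcal L_k=\{l:\chi_k(l)\le2\eta^{-1}\log\beta\}$$
has $\sigma(\mathcal L_k)\ge\frac12$.

For each $l\in[l_1,l_2]$, form the objects $Q^l_Z$, $X^l_Z$ and $\Pi^l$ of Appendix C for the single kernel $\mu_1\Gamma_l$. Use $\varrho=1$ and $M=\lceil8+8\eta^{-1}\log\beta\rceil$. By Lemma 2(ii), the total weighted energy of the columns of $X^l_{Z_k}$ is
$$-\tfrac12\,l^{1-d}\big(l^db_k(l)\big)'=\tfrac12\big(\chi_k(l)-d\big)\,b_k(l).$$
For $l\in\mathcal L_k$, inequality (6) therefore gives
$$\|(I-\Pi^l)X^l_{Z_k}\|_F\le M^{-1/2}\Big(\sqrt{\eta^{-1}\log\beta}+1\Big)\sqrt{b_k(l)}\le\tfrac12\sqrt{b_k(l)} .$$

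Since $\mu_1B_l(Z_k)\preceq C_k$, (8) shows that $B_l(Z_k)$ has effective rank at least $p_k/(4\beta^2)$. Let $\omega=\lceil\log(32\beta)\rceil$. If $v_{k'}\le e^{-\omega}v_k$, then $b_{k'}(l)\le v_{k'}\le b_k(l)/16$. So Lemma 5 applies for every $l\in\mathcal L_k$.

Define
$$\Psi_k=\int\operatorname{Tr}(\Pi^lQ^l_{Z_k})\,d\sigma(l).$$
The integrand is measurable, because both projections are onto spans of finitely many vectors that depend continuously on $l$. It is non-decreasing in $k$ and bounded by $\mathcal M(\ell)M^d$. For $k$ and $k'$ as above, integrating Lemma 5 over $\mathcal L_k$ gives
$$\Psi_{k'}-\Psi_k\ge p_k/(2048\beta^2).$$
By Lemma 6, at most $2^{12}\beta^2(\omega+1)M^d\mathcal M(\ell)$ steps are exceptional. Lemma 7 then proves (c) with
$$\kappa=2^{13}\beta^2(6+\log\beta)\big(9+8\eta^{-1}\log\beta\big)^d.\qquad∎$$

### F. Proof of Theorem 2

Rescale so that $\ell=1$, and let $\gamma_1$ be a kernel with that length scale. Put $H=\sum_ih_i^2/h_1^2$ and $\Lambda=L/(2d)$, and take $L_1>2\log(2H)$.

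For an integer $m\ge1$, let $\delta=\Delta/m$, and let $\lambda_m$ be the least eigenvalue of $T=(e^{-\delta^2(i-j)^2/2})_{i,j\le m}$. For any integer $t\ge1$, consider the grid
$$\mathcal D=(\delta/t)\{0,\dots,tm-1\}^d .$$
It is a disjoint union of $t^d$ translates of $\delta\{0,\dots,m-1\}^d$. Under $\gamma_1$, each translate has covariance matrix $h_1^2T^{\otimes d}$.

Conditioning on $Z$ subtracts a matrix of rank at most $\#Z$. If $\#Z\le m^d/2$, each translate therefore keeps a total variance of at least $h_1^2\lambda_m^dm^d/2$, and $\operatorname{Tr}C(Z)\ge w_\infty\lambda_m^d/(2H)$. Consequently, whenever $\lambda_m\ge e^{-\Lambda}$, a relative error $e^{-L}$ requires $\#Z>m^d/2$. We give two admissible choices of $m$.

*First choice.* By Poisson summation, the Toeplitz matrix $T$ has symbol
$$\frac{\sqrt{2\pi}}\delta\sum_{j\in\mathbb Z}e^{-(\vartheta+2\pi j)^2/(2\delta^2)},\qquad|\vartheta|\le\pi .$$
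Hence $\lambda_m\ge e^{-\pi^2/(2\delta^2)}$ when $\delta\le1$. For $\Lambda\ge20$, the choice $m=\lfloor\Delta\sqrt{2\Lambda}/\pi\rfloor$ has $\delta\le1$ and is admissible.

*Second choice.* The entry $(T^{-1})_{ii}$ is the least squared norm, in the reproducing kernel Hilbert space of $e^{-(x-x')^2/2}$, of a function equal to $1$ at node $i$ and $0$ at the other nodes. Let $y$ be the coordinate centred at node $i$. The functions $e^{-y^2/2}y^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of that space (Steinwart et al., 2006). On the span of the first $m$ of them, multiplication by $y$ has norm at most $\sqrt m$. The interpolant
$$e^{-y^2/2}\prod_{j\ne i}\Big(1-\frac y{\delta(j-i)}\Big)$$
thus has norm at most
$$\prod_{j=1}^m\Big(1+\frac mj\cdot\frac{\sqrt m}\Delta\Big)^2\le\big(e(1+\sqrt m/\Delta)\big)^{2m}.$$
For $m\le L$ it follows that
$$\lambda_m\ge\frac1{\operatorname{Tr}T^{-1}}\ge\frac1m\big(e(1+\sqrt m/\Delta)\big)^{-4m}\ge\exp\big(-10m\log(e+L/\Delta^2)\big).$$
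So $m=\lfloor\Lambda/(10\log(e+L/\Delta^2))\rfloor$ is admissible. It is at least $1$ when $L_1$ is large enough in terms of $d$, because $\Delta\ge1$.

The larger of the two choices is at least a constant, depending only on $d$, times $\Delta\sqrt L+L/\log(e+L/\Delta^2)$. This proves the theorem. ∎
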